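\documentclass[a4paper]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}[1]{{\rm E}\left[{#1}\right]}
\newcommand{\EO}[1]{{\rm E}_{\Omega}\left[{#1}\right]}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Bounds on the Generalized Mutual Information Gain of Gaussian Adaptive Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized mutual information (GMI) is used to compare adaptive and conventional Gaussian codebooks for memoryless channels with causal channel state information at the transmitter (CSIT) and with state information at the receiver (CSIR). The GMI is based on linear forward models with Gaussian noise. Conventional codebooks are known to maximize this GMI for scalar channels without CSIR. They need not do so with CSIR, and their worst-case loss is determined in two settings. First, for one transmit antenna and a fixed power control policy, a conventional codebook retains at least the fraction $\pi/4$ of the GMI on every channel. This constant is approached at every signal-to-noise ratio by channels with small rates. Second, for fading channels with Gaussian noise, $M$ transmit antennas, $N<M$ receive antennas, and an average power constraint, the supremum of the loss over all channels and powers is $\sum_{i=0}^{N-1}[\log M-\psi(M-i)]$ nats, where $\psi$ is the digamma function. This is $0.39$ bits for $M=2$ and about one nat per antenna for $N=M-1$ and large $M$. The supremum is approached by channels on which Gaussian adaptive codewords achieve capacity. For every $k$, one of these channels has two transmit antennas and a capacity that linear precoding of $k$ streams cannot approach with any input distribution and any decoder.
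\end{abstract}

\section{Introduction}
\label{sec:intro}
The two ends of a fading link usually have different channel state information (CSI). If the state is memoryless and the CSI at the transmitter (CSIT) is causal, then capacity is achieved by Shannon strategies~\cite{Shannon58}, also called \emph{adaptive codewords}. Each symbol $A$ of such a codeword lists one channel input for every value of the CSIT. A simpler method is to use a \emph{conventional codebook} and to multiply each code symbol by a number or matrix that depends on the CSIT. This method is optimal for several important models~\cite{CaireShamai99}.

Kramer~\cite{Kramer23} compared the two methods by means of generalized mutual information (GMI)~\cite{KaplanShamai93,Merhav94,LapidothShamai02}. The entries of $A$ are there jointly circularly-symmetric complex Gaussian (CSCG), and the decoder models the channel output as a linear function of $A$ plus Gaussian noise. This paper determines how much conventional codebooks can lose in that framework.

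\subsection{Conventional Codebooks}
For scalar channels without CSI at the receiver (CSIR), conventional codebooks lose nothing~\cite[Lemma~3]{Kramer23}. The transmitter rotates each symbol so that the contributions of all CSIT values add in phase. The resulting formula is extended to CSIR in~\cite[Thm.~1]{Kramer23}, and conventional codebooks for multi-input, multi-output (MIMO) channels are treated in~\cite[Lemma~4]{Kramer23}.

With CSIR, however, different receiver states can call for different rotations. We show that the expression in~\cite[Thm.~1]{Kramer23} is then only an upper bound in general, and that conventional codebooks can be suboptimal. The expression is exact for the on-off and Rayleigh fading examples to which it is applied in~\cite{Kramer23}.

To measure the loss, say that an adaptive symbol has $k$ \emph{streams} if its entries are linear functions of $k$ independent CSCG variables. A conventional codebook for $M$ transmit antennas has $k=M$. Let $R_k$ be the best GMI with $k$ streams and let $R_\infty=\sup_k R_k$. There are two main results. For $M=1$ and a fixed power control policy, we prove that
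\begin{align}
   \inf \frac{R_k}{R_\infty} = \kappa_k := \frac{\Gamma(k+1/2)^2}{k\,\Gamma(k)^2}
   \label{eq:main1}
\end{align}
where the infimum is over channels and policies. For example, $\kappa_1=\pi/4$ and $\kappa_2=9\pi/32$. For fading channels with additive white Gaussian noise (AWGN), $N<M$ receive antennas, an average power constraint, and $k\ge N$, we prove that
\begin{align}
   \sup\,(R_\infty-R_k) = \Delta(N,k) := \sum_{i=0}^{N-1}\big[\log k-\psi(k-i)\big]
   \label{eq:main2}
\end{align}
where the supremum is over channels and powers, and $\psi$ is the digamma function.

\subsection{Streams and Antennas}
Miretti et al.~\cite{Miretti21} showed that using more streams than antennas can increase the rate of two cooperating transmitters with different CSIT. Their receiver knows the CSIT, and the effect disappears if the transmitters share it. We consider a single transmitter, and the gain arises because the receiver does not know the CSIT.

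The values $\Delta(1,1)\approx0.83$ bits and $\Delta(1,2)\approx0.39$ bits are familiar as the losses of randomized beamforming with one and two streams~\cite{Narula99,WuMaSo13}. Our upper bound in~\eqref{eq:main2} uses the same Gaussian randomization, although here the interference also depends on the random precoder. The losses in~\cite{Narula99,WuMaSo13} are caused by having fewer streams than antennas. In contrast, \eqref{eq:main2} holds for $k=M$ and for $k>M$, where every input covariance matrix is available. The lower bound rests on showing that a good precoder must be nearly linear in a certain sense. The argument follows the pattern of linearity and subspace tests~\cite{BLR93,RazSafra97}.

\subsection{Rank Reduction}
To first order in the signal-to-noise ratio (SNR), maximizing the GMI with a fixed policy is a positive semi-definite quadratic program over unit vectors. The loss from restricting the dimension of such vectors is given by the little Grothendieck inequality~\cite{Grothendieck53,Rietz74,Nesterov98}. The complex constant is $\pi/4$, see~\cite{SoZhangYe07}, and $\kappa_k$ is the constant for real dimension $2k$ in~\cite{BOV10,BBT09}. We borrow the rounding map and the extremal kernel from these papers.

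The quadratic inequality does not give~\eqref{eq:main1}. The GMI has terms $-\log(1-t)$ where $t$ is a squared correlation, and replacing $t$ with $\kappa_k t$ gives a bounded rate even if the original rate is large. Our contribution here is an inequality for the log-determinant that has the same constant as in the quadratic case.

\subsection{Organization}
Sec.~\ref{sec:prelim} collects notation and standard facts. Sec.~\ref{sec:model} defines the rates, and Proposition~\ref{prop:phase} gives a condition under which~\cite[Thm.~1]{Kramer23} is exact. Sec.~\ref{sec:one} treats one transmit antenna.
\begin{itemize}
\item Theorem~\ref{thm:ratio} in Sec.~\ref{subsec:ratio} gives $R_k\ge\kappa_kR_\infty$ for all channels and policies. For scalar channels, it also shows that conventional codebooks lose less than $0.243$ bits of GMI.
\item Theorem~\ref{thm:sphere} in Sec.~\ref{subsec:sphere} shows that $\kappa_k$ is sharp for constant power at every SNR. At low SNR, it is also sharp for mutual information.
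\item Proposition~\ref{prop:rank} in Sec.~\ref{subsec:rank} shows that $\lfloor\sqrt\nu\rfloor$ streams maximize the GMI if the CSIT has $\nu$ values. This many can be needed even with optimal power control.
\end{itemize}
Sec.~\ref{sec:mimo} treats MIMO fading channels with AWGN.
\begin{itemize}
\item Theorem~\ref{thm:gap} in Sec.~\ref{subsec:gap} bounds the loss by $\Delta(N,k)$ for $k\ge N$.
\item Theorem~\ref{thm:flag} in Sec.~\ref{subsec:flag} gives the capacity and the exact high-SNR loss for a class of channels with $N<M$. This proves~\eqref{eq:main2}.
\end{itemize}
Sec.~\ref{sec:concl} lists open problems, and the appendices contain the longer proofs.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Basic Notation}
Column vectors are underlined and matrices, including row vectors, are bold. We write $\m A^\dag$, $\|\m A\|$, and $\sigma_i(\m A)$ for the conjugate transpose, Frobenius norm, and ordered singular values of $\m A$. The orthogonal projection onto a subspace $s$ is $\m\Pi_s$. Logarithms are natural, $\gamma$ is Euler's constant, alphabets are standard Borel spaces, and all functions are measurable.

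\subsection{Gaussian Matrices}
\label{subsec:gauss}
Throughout, $\m\Omega$ is an $n\times k$ matrix with independent $\CN(0,1/k)$ entries, and ${\rm E}_\Omega$ averages over $\m\Omega$. If $\m b$ is a unit row vector then $\rho=\|\m b\m\Omega\|$ is such that $k\rho^2$ has a gamma distribution with shape $k$. We thus have
\begin{align}
   \E{\rho^2}=1,\quad \E{\rho}=\sqrt{\kappa_k},\quad \E{\log\rho^2}=-\Delta(1,k).
   \label{eq:rho}
\end{align}
If $\m V$ has $N\le k$ orthonormal rows then $\m W=\m V\m\Omega\m\Omega^\dag\m V^\dag$ is a complex Wishart matrix with $\E{\log\det\m W}=-\Delta(N,k)$; see~\cite{Goodman63}. By unitary invariance, the matrix logarithm satisfies
\begin{align}
   \E{\log\m W}=-\frac{\Delta(N,k)}{N}\,\m I .
   \label{eq:wishart}
\end{align}
We have $\kappa_k\to1$ and $\Delta(N,k)\to0$ as $k\to\infty$.

\subsection{Matrix Inequalities}
For matrices of the same size, von Neumann's inequality is
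\begin{align}
   \Re\tr(\m A\m B^\dag)\le\sum\nolimits_i\sigma_i(\m A)\,\sigma_i(\m B).
   \label{eq:vN}
\end{align}
If $g$ is concave, $\m A\succeq\m 0$, and $\{\ul u_i\}$ is an orthonormal basis, then
\begin{align}
   \tr g(\m A)\le\sum\nolimits_i g\big(\ul u_i^\dag\m A\ul u_i\big);
   \label{eq:peierls}
\end{align}
see~\cite{Bhatia97}. If $\m W_j\succ\m 0$ and $\sum_j\m C_j\m C_j^\dag=\m I$, then Jensen's operator inequality~\cite{HansenPedersen03} gives
\begin{align}
   \log\Big(\sum\nolimits_j\m C_j\m W_j\m C_j^\dag\Big)\succeq\sum\nolimits_j\m C_j(\log\m W_j)\m C_j^\dag .
   \label{eq:opjensen}
\end{align}

\section{Channels with CSIR and CSIT}
\label{sec:model}
\subsection{Model and GMI}
Consider a memoryless channel $p(\ul y|\ul x,s,r)$ with input $\ul X\in\C^M$ and output $\ul Y\in\C^N$, where $s$ and $r$ are the values of the CSIT $S_T$ and the CSIR $S_R$. The state pairs are independent and identically distributed over time and independent of the message. The capacity is the supremum of $I(A;\ul Y|S_R)$ over the permitted adaptive symbols $A=[\ul X(s)]_s$; see~\cite{Shannon58,CaireShamai99}.

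A Gaussian adaptive symbol with $k$ streams has
\begin{align}
   \ul X(s)=\m B(s)\,\ul U,\quad \ul U\sim\CN(\ul 0,\m I_k)
   \label{eq:streams}
\end{align}
where the precoder $\m B(s)$ is an $M\times k$ matrix. If $S_T$ has $\nu$ values then every $A$ with jointly CSCG entries has this form with $k=\nu M$.

The forward model for $S_R=r$ treats $\ul Y$ as a linear function of $\ul U$ plus independent CSCG noise. Define
\begin{align*}
   \m Q(r)=\E{\left.\ul Y\,\ul Y^\dag\right|S_R=r},\quad
   \m D(r)=\E{\left.\ul Y\,\ul U^\dag\right|S_R=r}
\end{align*}
and assume that $\m Q(r)$ is finite and invertible. By~\cite[Lemma~2 and Sec.~V-C]{Kramer23}, applied to the channel with input $\ul U$, the best such model gives the GMI
\begin{align}
   J(\m B)=\E{\log\frac{\det\m Q(S_R)}{\det\big(\m Q(S_R)-\m D(S_R)\m D(S_R)^\dag\big)}} .
   \label{eq:J}
\end{align}
The matrix $\m T(r)=\m Q(r)^{-1/2}\m D(r)$ has singular values in $[0,1]$. With $\varphi(\tau)=-\log(1-\tau^2)$ and $\varphi(1)=\infty$ we may write
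\begin{align}
   J(\m B)=\E{\sum\nolimits_i\varphi\big(\sigma_i(\m T(S_R))\big)} .
   \label{eq:J2}
\end{align}

\begin{remark}
The vector $\m D(r)\ul U$ is a linear function of the entries of $A$. The models in~\cite{Kramer23} use $M$ linear combinations of these entries, so they achieve~\eqref{eq:J} if $\min(N,k)\le M$. This covers conventional codebooks and all examples below.
\end{remark}

\subsection{Fixed Power Control Policies}
\label{subsec:policy}
Let $M=1$ and fix a policy $P(s)=\E{|X(s)|^2}$. Then $\m B(s)=\sqrt{P(s)}\,\m b(s)$ for unit row vectors $\m b(s)$ of length $k$. Let $R_k$ be the supremum of~\eqref{eq:J} over these vectors.

Given the states, $V=\m b(S_T)\ul U$ is $\CN(0,1)$. Thus, neither $\m Q(r)$ nor
\begin{align*}
   \ul a(s,r)=\E{\left.\ul Y\,V^*\right|S_T=s,S_R=r}
\end{align*}
depends on $\m b(\cdot)$. Moreover, given the states, $\ul U-\m b(S_T)^\dag V$ has zero mean and is independent of $(V,\ul Y)$. We obtain
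\begin{align}
   \m T(r)=\m Q(r)^{-1/2}\,\E{\left.\ul a(S_T,r)\,\m b(S_T)\right|S_R=r}
   \label{eq:T}
\end{align}
which is linear in $\m b(\cdot)$.

\subsection{Example: Conflicting Phases}
For scalar channels, the maximum GMI is stated in~\cite[Thm.~1]{Kramer23} to be
\begin{align}
   \bar R=\E{-\log\left(1-\frac{\E{\,|a(S_T,S_R)|\,\big|\,S_R}^2}{Q(S_R)}\right)}.
   \label{eq:Rbar}
\end{align}
This statement needs an additional hypothesis.

\begin{proposition}
\label{prop:phase}
For $M=N=1$ we have $R_\infty\le\bar R$. If $\arg a(s,r)=\alpha(s)+\beta(r)$ modulo $2\pi$ whenever $a(s,r)\ne0$, then $R_1=R_\infty=\bar R$. However, there are channels with binary $S_T$ and $S_R$ for which $R_\infty=\bar R/2>0$.
\end{proposition}
\begin{proof}
The bound is the triangle inequality applied to~\eqref{eq:T}. Under the phase condition, it is met by the unit scalars $b(s)$ with phase $-\alpha(s)$.

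Next, let $S_T,S_R$ be independent uniform bits, $P(s)=P$, and $Y=(-1)^{S_TS_R}X+Z$ with independent $Z\sim\CN(0,1)$. Then $\bar R=\log(1+P)$. With $\eta=P/(1+P)$ and $c=\Re\{\m b(0)\m b(1)^\dag\}$, the GMI is
\begin{align*}
   -\frac12\log\left(1-\eta\,\frac{1+c}{2}\right)-\frac12\log\left(1-\eta\,\frac{1-c}{2}\right).
\end{align*}
This is convex in $c$, and $c=\pm1$ gives $\frac12\log(1+P)$.
\end{proof}

\begin{remark}
The phase condition holds without CSIR, and it holds if $S_T$ is a function of $S_R$. For $Y=HX+Z$ it also holds if $S_T=H$, $S_R=H$, or $S_R=H\sqrt{P(S_T)}$. These are the cases evaluated in~\cite[Sec.~VI--VIII]{Kramer23}.
\end{remark}

\section{One Transmit Antenna}
\label{sec:one}
\subsection{A Grothendieck Inequality for the GMI}
\label{subsec:ratio}
The following theorem permits any channel law, including nonlinear channels and any fixed processing at the receiver.

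\begin{theorem}
\label{thm:ratio}
For $M=1$, any $N$, any power control policy, and any $k\ge1$, we have
\begin{align}
   R_k\ge\kappa_k\,R_\infty .
   \label{eq:ratio}
\end{align}
If $N=1$ then we also have $R_k\ge R_\infty-\delta_k$ where
\begin{align}
   \delta_k=\tfrac12\big[\log\kappa_k+\Delta(1,k)\big].
   \label{eq:delta}
\end{align}
In particular, $\delta_1=\frac12[\log(\pi/4)+\gamma]$ is less than $0.243$ bits.
\end{theorem}

The proof uses the convex conjugate
\begin{align*}
   \varphi^\star(y)=\max_{0\le\tau<1}\,[y\tau-\varphi(\tau)],\quad y\ge0
\end{align*}
for which $\varphi^\star(0)=0$ and $\varphi(\tau)=\sup_{y\ge0}[y\tau-\varphi^\star(y)]$ on $[0,1]$.

\begin{lemma}
\label{lem:conj}
The function $x\mapsto\varphi^\star(\sqrt x)$ is concave. Furthermore, for $\rho$ as in~\eqref{eq:rho}, $\mu=\sqrt{\kappa_k}$, and $y\ge0$, we have
\begin{align}
   \E{\varphi^\star(y\rho\mu)}&\le\kappa_k\,\varphi^\star(y) \label{eq:conj1}\\
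   \E{\varphi^\star(y\rho/\mu)}&\le\varphi^\star(y)+\delta_k. \label{eq:conj2}
\end{align}
\end{lemma}
\begin{proof}
Let $w=\sqrt{1+y^2}$. The maximizing $\tau$ is $y/(1+w)$, so
\begin{align*}
   (\varphi^\star)'(y)=\frac{y}{1+w},\qquad(\varphi^\star)''(y)=\frac{1}{w(1+w)}.
\end{align*}
The derivative of $\varphi^\star(\sqrt x)$ is $1/(2+2\sqrt{1+x})$, which decreases. This proves the first claim.

For~\eqref{eq:conj1}, let $F(\xi)=\varphi^\star(y\xi)$ and observe that $F'''\le0$. Let $p(\xi)=c_1\xi+c_2\xi^2$ satisfy $p(1)=F(1)$ and $p'(1)=F'(1)$. Since $p(0)=F(0)$, the remainder formula for Hermite interpolation gives, for each $\xi\ge0$ and some $\zeta\ge0$,
\begin{align*}
   F(\xi)-p(\xi)=\tfrac16F'''(\zeta)\,\xi\,(\xi-1)^2\le0 .
\end{align*}
This is a standard way to bound expectations by moments~\cite{KarlinStudden66}. By~\eqref{eq:rho}, the first and second moments of $\mu\rho$ are \emph{both} $\kappa_k$. We thus have $\E{F(\mu\rho)}\le\kappa_k(c_1+c_2)=\kappa_kF(1)$.

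For~\eqref{eq:conj2}, the bound $w(1+w)\ge y^2$ shows that $\varphi^\star(y)+\log y$ is concave. Now apply Jensen's inequality with $\E{\rho/\mu}=1$ and $-\E{\log(\rho/\mu)}=\delta_k\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Consider unit vectors $\m b(s)$ of any length $n$, and define the random unit vectors of length $k$
\begin{align}
   \tilde{\m b}(s)=\m b(s)\m\Omega\,\big/\,\|\m b(s)\m\Omega\| .
   \label{eq:round}
\end{align}
Let $\m T$ and $\tilde{\m T}$ be the matrices~\eqref{eq:T} for $\m b$ and $\tilde{\m b}$ at a fixed $r$. The matrix $(\m I-\m b(s)^\dag\m b(s))\m\Omega$ has zero mean and is independent of $\m b(s)\m\Omega$. Hence ${\rm E}_\Omega[\tilde{\m b}(s)\m\Omega^\dag]=\mu\,\m b(s)$, and the linearity of~\eqref{eq:T} gives
\begin{align}
   \EO{\tilde{\m T}\m\Omega^\dag}=\mu\,\m T .
   \label{eq:chaos}
\end{align}

Take a singular value decomposition $\m T=\sum_i\tau_i\,\ul u_i\ul v_i^\dag$. For numbers $c>0$ and $y_i\ge0$ define
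\begin{align*}
   \m L=c\sum\nolimits_i y_i\,\ul u_i\ul v_i^\dag\m\Omega
\end{align*}
so that $\ul u_i^\dag\m L\m L^\dag\ul u_i=(cy_i\rho_i)^2$, where $\rho_i=\|\ul v_i^\dag\m\Omega\|$ is distributed as $\rho$. We have
\begin{align}
   \Re\tr(\tilde{\m T}\m L^\dag)
   &\overset{(a)}{\le}\sum\nolimits_i\varphi\big(\sigma_i(\tilde{\m T})\big)+\sum\nolimits_i\varphi^\star\big(\sigma_i(\m L)\big)\nonumber\\
   &\overset{(b)}{\le}\sum\nolimits_i\varphi\big(\sigma_i(\tilde{\m T})\big)+\sum\nolimits_i\varphi^\star(cy_i\rho_i)
   \label{eq:fenchel}
\end{align}
where step $(a)$ uses~\eqref{eq:vN} and the definition of $\varphi^\star$, and step $(b)$ uses~\eqref{eq:peierls} with $g(x)=\varphi^\star(\sqrt x)$. By~\eqref{eq:chaos}, the left-hand side of~\eqref{eq:fenchel} has mean $c\mu\sum_iy_i\tau_i$. Therefore
\begin{align}
   \EO{\sum_i\varphi\big(\sigma_i(\tilde{\m T})\big)}
   \ge\sum_i\big(c\mu y_i\tau_i-\E{\varphi^\star(cy_i\rho)}\big).
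   \label{eq:master}
\end{align}

Choose $c=\mu$. By~\eqref{eq:conj1}, the right-hand side of~\eqref{eq:master} is at least $\kappa_k\sum_i[y_i\tau_i-\varphi^\star(y_i)]$, and the supremum over the $y_i$ is $\kappa_k\sum_i\varphi(\tau_i)$. The map~\eqref{eq:round} does not depend on $r$, so we may average over $S_R$ and use~\eqref{eq:J2} to obtain ${\rm E}_\Omega[J(\tilde{\m B})]\ge\kappa_kJ(\m B)$. Almost every $\tilde{\m B}$ has $k$ streams and the given policy, which proves~\eqref{eq:ratio}.

For $N=1$, the sums in~\eqref{eq:master} have one term. Choosing $c=1/\mu$ and using~\eqref{eq:conj2} gives ${\rm E}_\Omega[J(\tilde{\m B})]\ge J(\m B)-\delta_k$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ratio} holds for each policy. It thus remains valid if both rates are optimized over any set of policies.
\end{remark}

\subsection{Example: Inner-Product Fading}
\label{subsec:sphere}
Let $S_T$ and $S_R$ be independent and uniform on the unit sphere of $\C^n$, $n\ge2$. Consider the scalar channel
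\begin{align}
   Y=HX+Z,\quad H=\sqrt n\,S_R^\dag S_T
   \label{eq:sphere}
\end{align}
with independent $Z\sim\CN(0,1)$. We have $\E{|H|^2|S_R}=1$, so the policy $P(s)=P$ gives the SNR $P$. The kernel is Grothendieck's, and the bound~\eqref{eq:K} below is the complex form of~\cite[Lemma~5]{BBT09}.

\begin{theorem}
\label{thm:sphere}
For the channel~\eqref{eq:sphere} with $P(s)=P>0$, $k\le n$, and $\eta=P/(1+P)$, we have
\begin{align}
   R_n\ge\frac{\eta}{n},\qquad R_k\le\frac{\kappa_k}{\kappa_n}\cdot\frac{\eta}{n-1}.
   \label{eq:sphere-rates}
\end{align}
Moreover, every Gaussian adaptive symbol with $k$ streams and this policy satisfies
\begin{align}
   I(A;Y|S_R)\le\frac{\kappa_k}{\kappa_n}\cdot\frac Pn+32\,k(k+1)\,n^2P^2 .
   \label{eq:sphere-MI}
\end{align}
\end{theorem}
\begin{proof}
The expression~\eqref{eq:T} is $\m T(r)=\sqrt\eta\,r^\dag\m K$ where
\begin{align*}
   \m K=\sqrt n\,\E{S_T\,\m b(S_T)}.
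\end{align*}
Choosing $\m b(s)=s^\dag$ gives $\m K=\m I/\sqrt n$ and the GMI $-\log(1-\eta/n)\ge\eta/n$.

For $k$ streams, maximize over $n\times k$ matrices $\m F$ with $\|\m F\|=1$ to obtain
\begin{align*}
   \|\m K\|=\max_{\m F}\Re\tr(\m F^\dag\m K)\le\sqrt n\,\max_{\m F}\E{\|\m F^\dag S_T\|}.
\end{align*}
The Cauchy-Schwarz inequality gives $\|\m K\|\le1$. Furthermore, $\E{\|\m F^\dag S_T\|}$ is concave and symmetric in the $k$ squared singular values of $\m F$, so it is largest if they all equal $1/k$. To evaluate it, write a $\CN(\ul 0,\m I_n)$ vector as $S_T$ times an independent length with mean $\sqrt{n\kappa_n}$, and use~\eqref{eq:rho}. The result is
\begin{align}
   \|\m K\|^2\le\kappa_k/\kappa_n .
   \label{eq:K}
\end{align}
Let $t_i=\eta\,\sigma_i(\m K)^2$, so that $\sum_it_i\le1$. Writing $S_{R,i}$ for the entries of $S_R$, unitary invariance and convexity give
\begin{align*}
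   J(\m B)&=\E{-\log\Big(1-\sum\nolimits_it_i|S_{R,i}|^2\Big)}\\
   &\le\sum\nolimits_it_i\,\E{-\log\big(1-|S_{R,i}|^2\big)}=\frac{\eta\,\|\m K\|^2}{n-1}
\end{align*}
because $-\log(1-|S_{R,i}|^2)$ is exponential with mean $1/(n-1)$. This proves~\eqref{eq:sphere-rates}. Appendix~\ref{app:MI} proves~\eqref{eq:sphere-MI}.
\end{proof}

Theorems~\ref{thm:ratio} and~\ref{thm:sphere} give $R_k/R_\infty\to\kappa_k$ as $n\to\infty$ for every $P$, which proves~\eqref{eq:main1}. Note that the rates are of order $1/n$. If one first lets $P\to0$, then~\eqref{eq:sphere-MI} shows that optimal decoding does not improve the limiting ratio.

\begin{remark}
For the channel~\eqref{eq:sphere} we have $\bar R\ge\eta\pi/4$, while $\|\m K\|\le1$ gives $R_\infty\le\eta/(n-1)$. The expression~\eqref{eq:Rbar} can thus exceed the maximum GMI by any factor.
\end{remark}

\begin{remark}
Suppose the states are independent and uniform on finite sets, $H=h(S_T,S_R)$, and $P(s)=P$. The slope of $R_1$ at $P=0$ is proportional to the maximum of $\sum_r|\sum_sh(s,r)b(s)|^2$ over unit scalars $b(s)$. Approximating this maximum within a factor $\pi/4+\epsilon$ is NP-hard for every $\epsilon>0$; see~\cite[Thm.~1.3]{BRS14}, which is stated for its square root. One should therefore not expect a simple general formula in place of~\eqref{eq:Rbar}.
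\end{remark}

\subsection{Number of Streams}
\label{subsec:rank}
The next result shows that conventional codebooks are GMI-optimal for up to three CSIT values, and that they can fail for four values even with power control. The proof uses the known structure of extreme correlation matrices~\cite{Loewy80,LiTam94}.

\begin{proposition}
\label{prop:rank}
Let $M=1$, let $S_T$ have $\nu$ values, and let $d=\lfloor\sqrt\nu\rfloor$. Then $R_d=R_\infty$ for every channel and policy. Conversely, for every $\nu\ge4$ there is a scalar fading channel with AWGN and a power $P$ for which $d$ streams give a larger GMI than $d-1$ streams can give with any policy satisfying $\E{P(S_T)}\le P$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

\section{MIMO Fading Channels with AWGN}
\label{sec:mimo}
This section studies the channels
\begin{align}
   \ul Y=\m H\,\ul X+\ul Z,\quad\ul Z\sim\CN(\ul 0,\m I_N)
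   \label{eq:mimo}
\end{align}
where $A$, $\ul Z$, and $(\m H,S_T,S_R)$ are independent and the triple has an arbitrary distribution. The input covariance matrices are now free. Let $R_k(P)$ be the supremum of~\eqref{eq:J} over precoders with $k$ streams, $\E{\|\ul X\|^2}\le P$, and finite $\E{\|\ul Y\|^2}$. Let $C(P)$ be the capacity under the average power constraint $P$.

\subsection{Upper Bound on the Loss}
\label{subsec:gap}
\begin{theorem}
\label{thm:gap}
For every channel~\eqref{eq:mimo}, every $P>0$, and every $k\ge N$, we have
\begin{align}
   R_\infty(P)-R_k(P)\le\Delta(N,k).
\end{align}
\end{theorem}
\begin{proof}
Consider a precoder $\m B$ with $n$ streams and power $P'\in(0,P]$. We may append zero columns so that $n\ge N$. Define
\begin{align*}
   \m S&=\E{\m B(S_T)^\dag\m B(S_T)}/P', &
   \lambda&=\tr(\m S\m\Omega\m\Omega^\dag).
\end{align*}
Then $\EO{\lambda}=1$, and $\tilde{\m B}(s)=\m B(s)\m\Omega/\sqrt\lambda$ has $k$ streams and power exactly $P'$ for almost every $\m\Omega$.

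Fix $r$ and write ${\rm E}_r$ for the average over $(\m H,S_T)$ given $S_R=r$. With $\m G=\m H\m B(S_T)$ we have $\m D={\rm E}_r[\m G]$ and $\m Q=\m I+{\rm E}_r[\m G\m G^\dag]$. The logarithm in~\eqref{eq:J} for the precoder $\tilde{\m B}$ is $\log\det\m Q_1-\log\det\m Q_2$ where
\begin{align*}
   \m Q_1&=\lambda\m I+{\rm E}_r\big[\m G\m\Omega\m\Omega^\dag\m G^\dag\big]\\
   \m Q_2&=\lambda\m I+{\rm E}_r\big[(\m G-\m D)\m\Omega\m\Omega^\dag(\m G-\m D)^\dag\big].
\end{align*}
These matrices have means $\m Q$ and $\m Q-\m D\m D^\dag$, respectively. Concavity gives
\begin{align}
   \EO{\log\det\m Q_2}\le\log\det(\m Q-\m D\m D^\dag).
   \label{eq:Q2}
\end{align}

Next, diagonalize $\m S$ and the second-moment matrix of the entries of $\m G$. This expresses $\m Q_1$ as a finite sum $\sum_j\m K_j\m\Omega\m\Omega^\dag\m K_j^\dag$ with deterministic $N\times n$ matrices $\m K_j$, and taking means gives $\sum_j\m K_j\m K_j^\dag=\m Q$. Factor $\m Q^{-1/2}\m K_j=\m C_j\m V_j$ where $\m V_j$ has $N$ orthonormal rows. Then $\sum_j\m C_j\m C_j^\dag=\m I$. With $\m W_j=\m V_j\m\Omega\m\Omega^\dag\m V_j^\dag$, the trace of~\eqref{eq:opjensen} gives
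\begin{align*}
   \log\det\m Q_1-\log\det\m Q\ge\sum\nolimits_j\tr\big(\m C_j(\log\m W_j)\m C_j^\dag\big).
\end{align*}
The right-hand side has mean $-\Delta(N,k)$ by~\eqref{eq:wishart}. Combining this with~\eqref{eq:Q2} and averaging over $S_R$, we obtain ${\rm E}_\Omega[J(\tilde{\m B})]\ge J(\m B)-\Delta(N,k)$.
\end{proof}

\subsection{Example: Subspace Fading}
\label{subsec:flag}
Let $1\le N<M<n$. The CSIT $S_T$ is a uniformly distributed $M$-dimensional subspace of $\C^n$, and the CSIR $S_R$ is a uniformly distributed $N$-dimensional subspace of $S_T$. For each subspace $s$, fix a matrix $\m E_s$ whose columns are an orthonormal basis of $s$. The channel is~\eqref{eq:mimo} with
\begin{align}
   \m H=\m E_{S_R}^\dag\m E_{S_T}.
   \label{eq:flag}
\end{align}
One may think of $n$ propagation modes. The transmitter knows which $M$ dimensions it excites, and the receiver knows which $N$ dimensions it observes.

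The identity $\m E_{S_R}^\dag\m\Pi_{S_T}=\m E_{S_R}^\dag$ lets the transmitter remove $S_T$ from the output. For any $n\times k$ matrix $\m F$, the precoder $\m B(s)=\sqrt P\,\m E_s^\dag\m F$ has power $P\|\m F\|^2M/n$ and gives
\begin{align}
   \ul Y=\sqrt P\,\m E_{S_R}^\dag\m F\,\ul U+\ul Z .
   \label{eq:aligned}
\end{align}
However, all receiver states see the same well-conditioned channel only if $\m F$ has rank $n$.

\begin{theorem}
\label{thm:flag}
The channel~\eqref{eq:flag} has the following properties.
\begin{enumerate}
\item[(a)] For all $P>0$ we have
\begin{align}
   C(P)=R_n(P)=N\log(1+P/M).
   \label{eq:cap}
\end{align}
\item[(b)] For $N\le k\le n$ we have
\begin{align}
   \lim_{P\to\infty}\big[C(P)-R_k(P)\big]=\Delta(N,k)-\Delta(N,n).
   \label{eq:limit}
\end{align}
\item[(c)] For $k<n$ and $P_0>0$ there is an $\epsilon>0$ such that
\begin{align}
   I(\ul U;\ul Y|S_R)\le C(P)-\epsilon
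\end{align}
for all $P\ge P_0$ and all inputs $\ul X=\m B(S_T)\ul U$ with power at most $P$. Here $\ul U$ is independent of the states and may have any distribution on $\C^k$.
\end{enumerate}
\end{theorem}

The converse parts of (b) and (c) must handle arbitrary functions $\m B(\cdot)$. The following lemma shows that~\eqref{eq:aligned} is essentially the only way to remove $S_T$ from the output.

\begin{lemma}
\label{lem:linear}
Let $1\le N<M<n$. For $j=1,2,\dots$, let $\omega_j$ be a random variable independent of $(S_T,S_R)$, and consider functions $\ul x_j(s,\omega)\in s$ and $\ul d_j(r,\omega)\in\C^n$. Suppose that
\begin{align}
   \m\Pi_{S_R}\,\ul x_j(S_T,\omega_j)-\ul d_j(S_R,\omega_j)\to\ul 0
   \label{eq:agree}
\end{align}
in probability. Then there are functions $\ul f_j(\omega)\in\C^n$ such that, in probability,
\begin{align}
   \ul x_j(S_T,\omega_j)-\m\Pi_{S_T}\,\ul f_j(\omega_j)\to\ul 0 .
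   \label{eq:linear}
\end{align}
If $\E{\|\ul x_j(S_T,\omega_j)\|^2}\le1$ for all $j$, then the sequence $\ul f_j(\omega_j)$ is tight.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

Theorem~\ref{thm:flag} is proved in Appendix~\ref{app:flag}. Letting $n\to\infty$ in~\eqref{eq:limit} and using Theorem~\ref{thm:gap} gives the following result.

\begin{corollary}
\label{cor:sup}
For $N<M$ and $k\ge N$, the supremum of $R_\infty(P)-R_k(P)$ over all channels~\eqref{eq:mimo} and powers $P$ with finite rates is $\Delta(N,k)$. In particular, the worst-case GMI loss of conventional codebooks is $\Delta(N,M)$; see Table~\ref{table:loss}.
\end{corollary}

\begin{table}[t]
\centering
\caption{Worst-Case GMI Loss of Conventional Codebooks}
\begin{tabular}{l|ccccc}
$(M,N)$ & $(2,1)$ & $(4,1)$ & $(4,2)$ & $(4,3)$ & $(8,7)$\\
\hline
Loss in bits & 0.39 & 0.19 & 0.86 & 2.25 & 7.00
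\end{tabular}
\label{table:loss}
\end{table}

\begin{remark}
Consider $N=M\ge2$. Appending a zero row to $\m H$ does not change~\eqref{eq:J}, so the worst-case loss of conventional codebooks lies between $\Delta(M-1,M)$ and $\Delta(M,M)$. We have
\begin{align*}
   \Delta(M,M)&=M-1+M[\log M-\psi(M)]\in(M-\tfrac12,\,M)\\
   \Delta(M-1,M)&=\Delta(M,M)-\log M-\gamma .
\end{align*}
For $N=M-1$ and $N=M$, the worst-case loss per antenna thus tends to one nat as $M$ grows.
\end{remark}

\begin{remark}
The condition $N<M$ cannot be dropped from Corollary~\ref{cor:sup}. For $M=N=k=1$, Theorem~\ref{thm:ratio} bounds the loss by $\delta_1$, which is smaller than $\Delta(1,1)=\gamma$.
\end{remark}

\begin{remark}
A fixed precoder creates a memoryless channel from $\ul U$ to $(\ul Y,S_R)$. Theorem~\ref{thm:flag}(c) therefore applies to every codebook and decoder for that channel. For $M=2$, $N=1$, and $n=k+1\ge3$, it shows that $k$ streams cannot approach capacity while $k+1$ streams achieve it.
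\end{remark}

\section{Conclusions}
\label{sec:concl}
This paper compared conventional codebooks and Gaussian adaptive codewords under the forward model GMI. The two can differ if the receiver has CSI but does not know the CSIT. For one transmit antenna and a fixed policy, the worst-case ratio of the rates is $\pi/4$. For fading channels with AWGN, an average power constraint, and $N<M$, the worst-case difference is $\Delta(N,M)$.

Several problems remain open. The worst-case ratio for scalar fading channels with optimized power control is less than one and at least $\pi/4$, but we do not know its value. The worst-case difference for $N\ge M$ is also unknown. The proof of Theorem~\ref{thm:flag}(c) gives no explicit $\epsilon$, and it would be interesting to know how much of~\eqref{eq:limit} remains with optimal decoding. Finally, Theorems~\ref{thm:ratio} and~\ref{thm:gap} concern Gaussian codebooks and linear forward models, so they are not capacity upper bounds.

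\appendices

\section{Proof of~\eqref{eq:sphere-MI}}
\label{app:MI}
Let $V$ be independent of $Z\sim\CN(0,1)$ and let $|V|\le v$. We first show that
\begin{align}
   I(V;V+Z)\ge{\rm Var}[V]-32v^4 .
   \label{eq:small}
\end{align}
Subtract the mean so that $\E V=0$ and $|V|\le2v$. Let $Y=V+Z$ and let $V'$ be an independent copy of $V$. We have
\begin{align*}
   I(V;Y)&={\rm Var}[V]-\E{\log\E{\left.e^{2\Re\{Y^*V'\}-|V'|^2}\right|Y}}\\
   &\ge{\rm Var}[V]-\log\E{e^{2\Re\{V^*V'\}}}
\end{align*}
by Jensen's inequality and by averaging over $Z$. The last exponent has zero mean and lies in $[-8v^2,8v^2]$, so Hoeffding's lemma gives~\eqref{eq:small}.

Now let $V=HX$ for the channel~\eqref{eq:sphere}. We have
\begin{align*}
   I(A;Y|S_R)&\le I(\ul U;Y|S_R)\\
   &=I(V;Y|S_R)-I(V;Y|\ul U,S_R)
\end{align*}
and $I(V;Y|S_R)\le\log(1+P)\le P$. Given $(\ul U,S_R)$, the variable $V$ has mean $\sqrt P\,S_R^\dag\m K\ul U$ and satisfies $|V|^2\le nP\|\ul U\|^2$. Its average conditional variance is thus $P-P\|\m K\|^2/n$. Applying~\eqref{eq:small}, $\E{\|\ul U\|^4}=k(k+1)$, and~\eqref{eq:K} gives~\eqref{eq:sphere-MI}.

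\section{Proof of Proposition~\ref{prop:rank}}
\label{app:rank}
\subsection{Sufficiency}
Stack the rows $\m b(s)$ into a matrix $\m b$ and consider the correlation matrix $\m C=\m b\m b^\dag$. By~\eqref{eq:T}, $\m T(r)\m T(r)^\dag$ is linear in $\m C$, so the GMI is convex in $\m C$. Every correlation matrix is a finite convex combination of extreme ones. It thus suffices to show that an extreme $\m C$ has rank at most $d$.

Let $\m C$ have rank $k>d$ and choose $\m b$ with $k$ columns. The Hermitian $k\times k$ matrices have real dimension $k^2>\nu$, so there is a Hermitian $\m K\ne\m 0$ with $\m b(s)\m K\m b(s)^\dag=0$ for all $s$. For small $\epsilon>0$, $\m C$ is the average of the distinct correlation matrices $\m b(\m I\pm\epsilon\m K)\m b^\dag$.

\subsection{Necessity for Constant Power}
Since $d^2\le\nu$, we may choose unit rows $\m b_0(s)$ of length $d$ such that the $\m b_0(s)^\dag\m b_0(s)$ span the Hermitian $d\times d$ matrices. Then $\m C_0=\m b_0\m b_0^\dag$ has rank $d$. Let $\ul v_1,\dots,\ul v_d$ be an orthonormal basis of its range, and let $\m\Pi$ be the projection onto this range.

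Every correlation matrix satisfies $\tr(\m\Pi\m C)\le\nu$. Equality requires $\m C=\m b_0\m K\m b_0^\dag$ with $\m b_0(s)\m K\m b_0(s)^\dag=1$ for all $s$. The spanning property then gives $\m K=\m I$, so $\m C_0$ is the unique maximizer.

Let $S_T$ and $S_R$ be independent and uniform on $\nu$ and $d$ values, respectively. Let $H$ be $\sqrt\nu$ times the conjugate of entry $S_T$ of $\ul v_{S_R}$. Write $J_0(\m\Sigma)$ for the GMI of $Y=HX+Z$ when $A$ has covariance matrix $\m\Sigma$. This function is continuous. With $\eta=P/(1+P)$ we have
\begin{align*}
   J_0(P\m C)&=-\frac1d\sum_{r=1}^d\log\left(1-\frac\eta\nu\,\ul v_r^\dag\m C\ul v_r\right)\\
   &=\frac{\eta}{d\nu}\tr(\m\Pi\m C)+O(\eta^2)
\end{align*}
uniformly in $\m C$. The correlation matrices of rank less than $d$ form a compact set. We may thus fix a small $P>0$ such that all of them satisfy
\begin{align}
   J_0(P\m C)<J_0(P\m C_0).
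   \label{eq:strict}
\end{align}

\subsection{Necessity with Power Control}
Use the above channel with probability $\epsilon$, independently of $S_T$. Otherwise, set $H=1$ and reveal $S_T$ to the receiver. The receiver knows which case occurred, and the transmitter does not. The GMI is
\begin{align*}
   \epsilon J_0(\m\Sigma)+\frac{1-\epsilon}{\nu}\sum\nolimits_s\log(1+\Sigma_{ss})
\end{align*}
and the power constraint is $\tr\m\Sigma\le\nu P$.

Suppose that, for a sequence $\epsilon\to0$, feasible matrices $\m\Sigma_\epsilon$ of rank less than $d$ perform at least as well as $P\m C_0$. The sum over $s$ is maximized if and only if all $\Sigma_{ss}$ equal $P$. It follows that $J_0(\m\Sigma_\epsilon)\ge J_0(P\m C_0)$ and, since $J_0$ is bounded, that the diagonal entries of $\m\Sigma_\epsilon$ tend to $P$. A limit point of the $\m\Sigma_\epsilon$ contradicts~\eqref{eq:strict}. For small $\epsilon$, the maximum GMI with $d-1$ streams is therefore smaller than the GMI of $P\m C_0$.

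\section{Proof of Lemma~\ref{lem:linear}}
\label{app:linear}
Write $\simeq$ if the difference of two sequences tends to zero in probability. Let $\m\Theta$ be a uniformly distributed $n\times n$ unitary matrix, independent of everything else. For a fixed $M$-dimensional subspace $s$ and a fixed $\ul v\in s$, define
\begin{align*}
   \ell_j(s,\ul v)=(\m\Theta\ul v)^\dag\,\ul x_j(\m\Theta s,\omega_j).
\end{align*}

We first show that the choice of $s$ does not matter. For any fixed $N$-dimensional $r\subset s$, the pair $(\m\Theta s,\m\Theta r)$ is distributed as $(S_T,S_R)$. For $\ul v\in r$, the hypothesis~\eqref{eq:agree} thus gives
\begin{align*}
   \ell_j(s,\ul v)\simeq(\m\Theta\ul v)^\dag\,\ul d_j(\m\Theta r,\omega_j).
\end{align*}
If $\ul v\in s\cap s'$ and $\dim(s\cap s')\ge N$, then we may use the same $r$ for $s$ and $s'$ to obtain
\begin{align}
   \ell_j(s,\ul v)\simeq\ell_j(s',\ul v).
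   \label{eq:consistent}
\end{align}
Any two $M$-dimensional subspaces that contain $\ul v$ are joined by a finite chain of such subspaces in which neighbors share at least $M-1\ge N$ dimensions: exchange one basis vector at a time. Hence~\eqref{eq:consistent} holds for all $s,s'$ that contain $\ul v$.

Next, let $\ul e_1,\dots,\ul e_n$ be the standard basis, choose subspaces $s_i$ that contain $\ul e_i$, and define
\begin{align*}
   \ul g_j(\m\Theta,\omega_j)=\sum\nolimits_i\ell_j(s_i,\ul e_i)\,\m\Theta\ul e_i .
\end{align*}
Consider the set of $\ul v$ for which $\ell_j(s,\ul v)\simeq(\m\Theta\ul v)^\dag\ul g_j$ for one, and by~\eqref{eq:consistent} for every, $s$ containing $\ul v$. This set includes the $\ul e_i$. It is closed under linear combinations: since $M\ge2$, any two vectors lie in a common $s$, and both sides are conjugate-linear on $s$. The set is therefore $\C^n$.

Applying this to an orthonormal basis of a fixed $s$ gives
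\begin{align*}
   \E{\min\big(1,\|\ul x_j(\m\Theta s,\omega_j)-\m\Pi_{\m\Theta s}\,\ul g_j(\m\Theta,\omega_j)\|\big)}\to0 .
\end{align*}
By dominated convergence, the same holds if $s$ is random, uniform, and independent of $(\m\Theta,\omega_j)$. But then $\m\Theta s$ is also uniform and independent of $(\m\Theta,\omega_j)$, so we may replace it with $S_T$. Choose a value $\m\Theta_j$ of $\m\Theta$ for which the conditional expectation is at most its mean. Then $\ul f_j(\omega)=\ul g_j(\m\Theta_j,\omega)$ satisfies~\eqref{eq:linear}.

Finally, for any $\ul f$ independent of $S_T$ we have
\begin{align}
   \|\m\Pi_{S_T}\ul f\|=\beta\,\|\ul f\|\quad\text{in distribution}
   \label{eq:beta}
\end{align}
where $\beta$ is positive, is independent of $\ul f$, and has a distribution that depends only on $M$ and $n$. The moment bound and~\eqref{eq:linear} make $\m\Pi_{S_T}\ul f_j(\omega_j)$ tight, and~\eqref{eq:beta} then makes $\ul f_j(\omega_j)$ tight.

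\section{Proof of Theorem~\ref{thm:flag}}
\label{app:flag}
We abbreviate $\m E_{S_R}$ as $\m E_R$.

\subsection{Capacity}
Given $S_T$, the mean of $\m\Pi_{S_R}$ is $(N/M)\m\Pi_{S_T}$. Every adaptive symbol with power at most $P$ thus gives
\begin{align}
   \E{\|\ul Y\|^2}\le N(1+P/M).
   \label{eq:outpower}
\end{align}
Let $\mathcal D$ be the informational divergence of the distribution of $\ul Y$ given $S_R$ from $\CN(\ul 0,(1+P/M)\m I)$, averaged over $S_R$. Then
\begin{align*}
   h(\ul Y|S_R)&\le N\log\big(\pi e(1+P/M)\big)-\mathcal D\\
   h(\ul Y|A,S_R)&=N\log(\pi e)+I(S_T;\ul Y|A,S_R)
\end{align*}
and therefore
\begin{align}
   &I(A;\ul Y|S_R)\nonumber\\
   &\quad\le N\log(1+P/M)-\mathcal D-I(S_T;\ul Y|A,S_R).
   \label{eq:converse}
\end{align}
On the other hand, the GMI of~\eqref{eq:aligned} is
\begin{align}
   \E{\log\det\big(\m I+P\,\m E_R^\dag\m F\m F^\dag\m E_R\big)}.
   \label{eq:Jaligned}
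\end{align}
Choosing $\m F=\m I_n/\sqrt M$ proves~\eqref{eq:cap}.

\subsection{GMI at High SNR}
For $n\times k$ matrices with $\|\m F\|^2\le n/M$ define
\begin{align*}
   L(\m F)=\E{\log\det\big(\m E_R^\dag\m F\m F^\dag\m E_R\big)}.
\end{align*}
This function is concave, symmetric, and non-decreasing in the $k$ squared singular values of $\m F$. It is thus maximized by $\m F\m F^\dag=\frac{n}{Mk}\m\Pi$ where $\m\Pi$ is a projection of rank $k$. Represent $S_R$ as the range of an $n\times N$ matrix $\m W$ with independent $\CN(0,1)$ entries. Then $\det(\m E_R^\dag\m\Pi\m E_R)$ is the ratio of the Wishart determinants $\det(\m W^\dag\m\Pi\m W)$ and $\det(\m W^\dag\m W)$. By Sec.~\ref{subsec:gauss}, the maximum is
\begin{align*}
   L_{\max}=-N\log M-\Delta(N,k)+\Delta(N,n).
\end{align*}
The rate~\eqref{eq:Jaligned} gives
\begin{align}
   R_k(P)\ge N\log P+L_{\max}.
   \label{eq:ach}
\end{align}

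For the converse, choose $P_j\to\infty$ and precoders $\m B_j$ with $k$ streams and power at most $P_j$ such that $J(\m B_j)-N\log P_j$ tends to the limit superior of $R_k(P)-N\log P$. Define
\begin{align*}
   \m\Phi_j(s)&=\m E_s\m B_j(s)/\sqrt{P_j}, \qquad \m G_j=\m E_R^\dag\m\Phi_j(S_T)\\
   \m D_j&=\E{\m G_j|S_R}\\
   \m\Sigma_j&=\E{\left.(\m G_j-\m D_j)(\m G_j-\m D_j)^\dag\right|S_R}.
\end{align*}
We have $\E{\|\m D_j\|^2}\le\E{\|\m\Phi_j(S_T)\|^2}\le1$ and
\begin{align}
   J(\m B_j)&=\E{\log\det\big(\m I+P_j\m D_j\m D_j^\dag+P_j\m\Sigma_j\big)}\nonumber\\
   &\quad-\E{\log\det(\m I+P_j\m\Sigma_j)}.
   \label{eq:Jj}
\end{align}
The first term is at most $C(P_j)$ by~\eqref{eq:outpower} and concavity. By~\eqref{eq:ach}, the second expectation is therefore bounded in $j$, and so is the smaller $\E{\log(1+P_j\tr\m\Sigma_j)}$. It follows that $\tr\m\Sigma_j\to0$ in probability. Jensen's inequality now gives
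\begin{align*}
   \E{\min(1,\|\m G_j-\m D_j\|^2)}\le\E{\min(1,\tr\m\Sigma_j)}\to0 .
\end{align*}

Apply Lemma~\ref{lem:linear} with constant $\omega_j$ to each column of $\m\Phi_j$ and the corresponding column of $\m E_R\m D_j$. We obtain a bounded sequence of matrices $\m F_j$, and we pass to a subsequence with limit $\m F$. Then, in probability,
\begin{align*}
   \m\Phi_j(S_T)\to\m\Pi_{S_T}\m F,\qquad\m D_j\to\m E_R^\dag\m F .
\end{align*}
Fatou's lemma gives $\|\m F\|^2M/n\le1$.

Removing $\m\Sigma_j$ from both terms of~\eqref{eq:Jj} cannot decrease the rate. For $\epsilon>0$ and $P_j\ge1/\epsilon$ we thus have
\begin{align*}
   J(\m B_j)-N\log P_j\le\E{\log\det\big(\epsilon\m I+\m D_j\m D_j^\dag\big)}.
\end{align*}
The logarithms are uniformly integrable because $\E{\|\m D_j\|^2}\le1$. Letting $j\to\infty$, and then $\epsilon\to0$ by monotone convergence, bounds the limit superior by $L(\m F)\le L_{\max}$. Together with~\eqref{eq:cap} and~\eqref{eq:ach}, this proves~\eqref{eq:limit}.

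\subsection{Arbitrary Inputs and Decoders}
Suppose (c) is false. Then there are $P_j\ge P_0$, $\m B_j$, and $\ul U_j$ for which the gap to $C(P_j)$ tends to zero. We may assume that $1/\sqrt{P_j}$ has a limit $\sigma\ge0$. Define $\ul x_j(s,\ul u)=\m E_s\m B_j(s)\ul u/\sqrt{P_j}$, so that
\begin{align*}
   \ul Y_j=\sqrt{P_j}\,\m E_R^\dag\,\ul x_j(S_T,\ul U_j)+\ul Z .
\end{align*}
The bound~\eqref{eq:converse} holds with $\ul U_j$ in place of $A$. Hence $\mathcal D_j\to0$ and $I(S_T;\ul Y_j|\ul U_j,S_R)\to0$.

Let $S_T'$ be a conditionally independent copy of $S_T$ given $S_R$. Consider the Gaussian output distributions given $(\ul U_j,S_R,S_T)$ and given $(\ul U_j,S_R,S_T')$. By Pinsker's inequality and the triangle inequality, their mean variational distance tends to zero. The difference of their means thus tends to zero in probability. Since $P_j\ge P_0$, so does
\begin{align*}
   \m\Pi_{S_R}\,\ul x_j(S_T,\ul U_j)-\m\Pi_{S_R}\,\ul x_j(S_T',\ul U_j).
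\end{align*}
Write $S_T'$ as a function of $S_R$ and an independent seed, and fix a good seed for each $j$ by averaging. This gives~\eqref{eq:agree} with $\omega_j=\ul U_j$. Let $\ul f_j$ be the functions of Lemma~\ref{lem:linear}. Along a subsequence, $\ul f_j(\ul U_j)$ converges in distribution to some $\ul f$, which we take to be independent of $(S_R,\ul Z)$.

We next identify $\ul f$. By~\eqref{eq:linear}, the pair $(\m E_R,\ul Y_j/\sqrt{P_j})$ converges in distribution to $(\m E_R,\m E_R^\dag\ul f+\sigma\ul Z)$. Since $\mathcal D_j\to0$, the second entry of the limit is $\CN(\ul 0,(1/M+\sigma^2)\m I)$ and independent of the first. Dividing characteristic functions shows that $\m E_r^\dag\ul f\sim\CN(\ul 0,\m I_N/M)$ for almost all $r$. The union of these subspaces $r$ is dense in $\C^n$ and characteristic functions are continuous, so $\ul f\sim\CN(\ul 0,\m I_n/M)$.

Finally, take independent copies $\ul U_j^{(0)},\dots,\ul U_j^{(k)}$ of $\ul U_j$. These $k+1$ vectors lie in $\C^k$, so there is a unit vector $(c_0,\dots,c_k)$, depending only on them, with $\sum_ic_i\ul U_j^{(i)}=\ul 0$. Because $\ul x_j(s,\cdot)$ is linear, \eqref{eq:linear} gives
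\begin{align*}
   \m\Pi_{S_T}\sum\nolimits_ic_i\,\ul f_j\big(\ul U_j^{(i)}\big)\to\ul 0
\end{align*}
in probability. By~\eqref{eq:beta}, the same holds without $\m\Pi_{S_T}$. The smallest singular value of the $n\times(k+1)$ matrix with columns $\ul f_j(\ul U_j^{(i)})$ thus tends to zero in probability. But this matrix converges in distribution to one with independent Gaussian entries, which has full column rank with probability one because $k+1\le n$. This contradiction proves (c).

\end{document}
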